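\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Reg}{\operatorname{Regret}_T}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}

\title{Dynamic Regret of Safe Online Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret guarantee of \emph{Safe Online Gradient Descent}, the controller proposed by Zhou, Song, and Tzoumas for control-affine systems with bounded adversarial noise. Their main theorem bounds its dynamic regret over $T$ steps by $\mathcal{O}(\sqrt{T}(1+C_T+S_T))$, where $C_T$ measures the motion of the comparator and $S_T$ that of the safe sets. We give a self-contained proof whose regret analysis is one chain of three inequalities. Earlier proofs obtain a bound on squared distances and then need a second quadratic computation to advance the comparator. We apply the optimality condition of the projection at the next comparator, so that the comparator's motion enters linearly and the second computation disappears. The proof treats control inputs and linear policies together, and gives the bound without $S_T$.
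\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{robot} flying among obstacles must pick each input from a safe set that changes with its position, and must do so before it learns the next wind gust. Zhou, Song, and Tzoumas~\cite{zst} address this problem with \emph{Safe Online Gradient Descent} (Safe-OGD), which takes a gradient step and projects it onto the next safe set. Their main result~\cite[Theorem~1]{zst} bounds the regret of Safe-OGD against every sequence of comparators $z_t^\star$ drawn from these sets.

With a fixed set and a fixed comparator, such a bound follows by telescoping the squared distance to the comparator~\cite{zinkevich}. We call this the \emph{static proof}. Two obstacles keep it from applying directly:

\paragraph*{Challenge I: Moving Sets} The current comparator $z_t^\star$ may lie outside the next safe set. The projection can then increase the distance to it.

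\paragraph*{Challenge II: Moving Comparators} Step $t$ measures distance to $z_t^\star$, and step $t+1$ measures distance to $z_{t+1}^\star$. The squared distances therefore fail to cancel.

The existing proofs~\cite{zst,zt,bernstein,zhangmo} first apply the Pythagorean inequality for projections. They are then left with differences
\begin{equation}\label{eq:exchange}
\|a-z_{t+1}^\star\|^2-\|a-z_t^\star\|^2,
\end{equation}
where $a$ is an iterate or an intermediate point, and they estimate these directly or through summation by parts. We call this the \emph{exchange step}.

\head{Contributions} We prove both parts of \cite[Theorem~1]{zst} with no exchange step.

\paragraph{Approach} The Pythagorean inequality is a consequence of the optimality condition of the projection, and that condition is affine in the point being projected. We apply it at $z_{t+1}^\star$, which belongs to the next set. This settles Challenge~I. We then split off the displacement $z_t^\star-z_{t+1}^\star$ before completing any square. This settles Challenge~II, and what remains is the static proof.

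\paragraph{Generality} One argument covers control inputs, state-feedback gains, and disturbance-action policies. It needs a bound only on the distance between the decision and the comparator at the same time step.

\paragraph{Performance Guarantees} Our explicit bound is, term by term, no larger than the one derived in~\cite{zst}, and it has no $S_T$ term (Theorem~\ref{thm:main}). Bounds of this form are known for closely related algorithms~\cite{bernstein,zhangmo}. Our contribution is the proof.

\section{Related Work}\label{sec:related}

Three lines of work bear on the proof.

\head{Dynamic regret on a fixed set} Zinkevich~\cite{zinkevich} proved the $\mathcal{O}(\sqrt T(1+C_T))$ bound for online gradient descent. Measuring progress by a divergence to a moving comparator goes back at least to Herbster and Warmuth~\cite{hw}; see Hall and Willett~\cite{hall} for mirror descent.

\head{Dynamic regret on moving sets} The proof in~\cite{zst}, like that of its predecessor for linear systems~\cite{zt}, adapts Zinkevich's argument by inserting a hypothetical projection onto the old set. The term $S_T$ pays for this insertion. The works closest to ours are those of Bernstein~\cite[Theorem~1]{bernstein} and of Zhang and Mo~\cite[Theorem~2]{zhangmo}. Bernstein already telescopes the squared tracking error and uses the feasibility of the next comparator, and he incurs no set-variation term. We use both ideas. Zhang and Mo obtain the constants of our bound~\eqref{eq:explicit} for subsets of a simplex. Both papers analyze algorithms with two projections per step, and both perform the exchange step at the point between the projections.

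\head{Projection inequalities} Lemma~\ref{lem:proj} below is the textbook firm nonexpansiveness of a projection, with one of the two points in the set~\cite{bc}. Combining an optimality condition with Young's inequality is standard in the analysis of mirror descent~\cite{bt}, where the condition is applied at the same comparator against which the loss is measured.

\section{Problem Formulation}\label{sec:problem}

We restate the setting of~\cite{zst}. Inequalities between vectors are entrywise, and the constants in the assumptions do not depend on $T$.

\head{Control-Affine Systems} The state $x_t\in\mathbb{R}^{d_x}$ responds to the input $u_t\in\mathbb{R}^{d_u}$ and the noise $w_t$ according to
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+g(x_t)u_t+w_t,\qquad t=1,\dots,T,
\end{equation}
with $f$ and $g$ known and locally Lipschitz on $\mathbb{R}^{d_x}$.

\begin{assumption}[Noise]\label{as:noise}
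$\|w_t\|\le W$ for all $t$.
\end{assumption}

\head{Safety Constraints} Given matrices $L_{x,t},L_{u,t}$ and vectors $l_{x,t},l_{u,t}$, put $h_t(x)\triangleq l_{x,t}-L_{x,t}x$. The safe states and the admissible inputs form the sets
\[
\calS_t\triangleq\{x\mid h_t(x)\ge0\},\qquad
\calC_t\triangleq\{u\mid L_{u,t}u\le l_{u,t}\}.
\]
The system starts at some $x_1\in\calS_1$.

\begin{assumption}[Domains]\label{as:sets}
For $t\le T$, we have $\calS_t\subseteq\calS$ and $\calC_t\subseteq\calC$, where each of $\calS$ and $\calC$ contains the origin and has diameter at most $D$.
\end{assumption}

\head{Control Performance Metric} Step $t$ costs $c_t(x_{t+1},u_t)$.

\begin{assumption}[Losses]\label{as:loss}
Each $c_t$ is differentiable and convex in $(x,u)$. On every bounded set, $\nabla_xc_t$ and $\nabla_uc_t$ are bounded uniformly in $t$.
\end{assumption}

\begin{definition}[Dynamic Regret~\cite{zst}]\label{def:regret}
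Given comparator inputs $u_t^\star$, let $x_{t+1}^\star\triangleq f(x_t)+g(x_t)u_t^\star+w_t$. Then
\[
\Reg\triangleq\sum_{t=1}^T\bigl[c_t(x_{t+1},u_t)-c_t(x_{t+1}^\star,u_t^\star)\bigr].
\]
\end{definition}

As in~\cite{zst}, the comparator acts from the state $x_t$ that the controller actually reached.

\begin{remark}[Unused Assumptions]
Nominal stability and the existence of a safe input are also assumed in~\cite{zst}. We need neither separately. In particular, the theorem concerns a comparator in each domain set, so these sets are nonempty.
\end{remark}

\section{Algorithm for Safe Non-Stochastic Control}\label{sec:alg}

We record one fact about projections, recall Safe-OGD, and write its variants in a common form. All proofs are in the Appendix.

\subsection{Preliminaries: Euclidean Projection}

\begin{lemma}[Optimality Condition]\label{lem:proj}
Let $\calZ$ be a nonempty closed convex set in a Euclidean space, and let $p=\Pi_{\calZ}(y)$ be its nearest point to $y$. For every $v\in\calZ$,
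\[
\|p-v\|^2\le\ip{p-v}{y-v}.
\]
\end{lemma}

\subsection{Safe-OGD: The Basic Algorithm}

Fix $\alpha\in(0,1]$. Safe-OGD restricts its input by a robust form of the discrete-time barrier condition of~\cite{agrawal}:
\begin{multline}\label{eq:U}
\calU_t\triangleq\bigl\{u\in\calC_t \bigm| h_{t+1}\bigl(f(x_t)+g(x_t)u\bigr)\\
\ge(1-\alpha)h_t(x_t)+\|L_{x,t+1}\|W\mathbf{1}\bigr\}.
\end{multline}
It starts from any $u_1\in\calU_1$. After applying $u_t$, it recovers $w_t$ from~\eqref{eq:sys} and takes a gradient step of size $\eta$ on the function $u\mapsto c_t(f(x_t)+g(x_t)u+w_t,u)$. Projecting the result onto $\calU_{t+1}$ gives $u_{t+1}$.

\subsection{Extension to Linear Control Policies}

In every variant, the algorithm picks a decision $z_t$ from a set $\calZ_t$ and applies $u_t=M_tz_t$, where $M_t$ is a linear map:
\begin{itemize}
\item \emph{Control inputs:} $z=u$, $M_t=I$, and $\calZ_t=\calU_t$.
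\item \emph{State feedback:} $z=K$ with $\|K\|\le\kappa$, and $M_tK=-Kx_t$.
\item \emph{Disturbance-action:} $z=K=(K^{[1]},\dots,K^{[H]})$ with $\|K^{[i]}\|\le\kappa$, and $M_tK=\sum_{i=1}^HK^{[i]}w_{t-i}$, where $w_s=0$ for $s\le0$.
\end{itemize}
For the two policies, $\calZ_t=\calK_t$ consists of the $K$ that obey the stated norm bounds and satisfy $M_tK\in\calU_t$. Distances, gradients, and projections of parameters use the Frobenius inner product. We set $H=1$ in the first two variants.

With $\ell_t(z)\triangleq c_t\bigl(f(x_t)+g(x_t)M_tz+w_t,\,M_tz\bigr)$, every variant reads
\begin{equation}\label{eq:update}
z_{t+1}=\Pi_{\calZ_{t+1}}(z_t-\eta\nabla_t),\qquad\nabla_t\triangleq\nabla\ell_t(z_t).
\end{equation}
A comparator $z_t^\star$ applies $u_t^\star=M_tz_t^\star$. By Definition~\ref{def:regret},
\[
\Reg=\sum_{t=1}^T\bigl[\ell_t(z_t)-\ell_t(z_t^\star)\bigr].
\]

\begin{lemma}[Convexity and Boundedness]\label{lem:const}
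There are constants $R$ and $G$, independent of $T$, such that for all $t\le T$ the set $\calZ_t$ is closed and convex with diameter at most $R$, the loss $\ell_t$ is convex, and $\|\nabla_t\|\le G$. For control inputs, $R=D$.
\end{lemma}

\section{Dynamic Regret Analysis}\label{sec:regret}

The bound of~\cite{zst} involves two quantities:
\begin{itemize}
\item $C_T\triangleq\sum_{t=2}^T\|z_{t-1}^\star-z_t^\star\|$, the length of the comparator's path;
\item $S_T\triangleq\sum_{t=1}^T\|\Pi_{\calZ_t}(z_t-\eta\nabla_t)-z_{t+1}\|$, the total gap between projecting onto the old set and onto the new one.
\end{itemize}

\begin{theorem}[Dynamic Regret of Safe-OGD]\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:loss}, let Safe-OGD choose either (i) control inputs, with $\calZ_t=\calU_t$, or (ii) policy parameters, with $\calZ_t=\calK_t$. For every $\eta>0$ and every $(z_1^\star,\dots,z_T^\star)\in\calZ_1\times\dots\times\calZ_T$,
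\begin{equation}\label{eq:explicit}
\Reg\le\frac{R^2}{2\eta}+\frac{R\,C_T}{\eta}+\frac{\eta G^2T}{2}.
\end{equation}
Hence, for $\eta=\Theta(1/\sqrt T)$, the regret is at most $\mathcal{O}(\sqrt T(1+C_T))$, and in particular at most $\mathcal{O}(\sqrt T(1+C_T+S_T))$.
\end{theorem}

The last assertion is \cite[Theorem~1]{zst}.\footnote{The step size is written $\eta=\mathcal{O}(1/\sqrt T)$ in~\cite{zst}, but the exact order is what is used there, and much smaller steps fail. Take $\calU_t=[0,1]$, $\ell_t(u)=u$, $u_1=1$, $u_t^\star=0$, and $\eta=T^{-2}$. Then $C_T=S_T=0$, while the regret is at least $T-1$.} We comment on its two variation terms.

\paragraph{Dependency on $S_T$} For control inputs, the explicit bound derived in~\cite{zst} is
\[
\frac{7D^2}{4\eta}+\frac{D(C_T+S_T)}{\eta}+\frac{\eta G^2T}{2},
\]
which is never smaller than~\eqref{eq:explicit}. The motion of the sets affects~\eqref{eq:explicit} only by restricting which comparator sequences are available.

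\paragraph{Dependency on $C_T$} Some dependence on $C_T$ is unavoidable in online convex optimization, even on a fixed set~\cite{zlz}. Its coefficient in~\eqref{eq:explicit} is sharp in the generality that the proof allows.

\begin{remark}[Sets with No Common Bound]\label{rem:drift}
The proof of~\eqref{eq:explicit} uses only the update~\eqref{eq:update} and the conclusions of Lemma~\ref{lem:const}. It therefore applies to arbitrary closed convex sets of diameter at most $R$, however far they drift.

For example, let $\calZ_t=[-t\eta G,\,R-t\eta G]$ and $\ell_t(z)=Gz$. Started at the right endpoint, the iterate stays at the right endpoints. Against the left endpoints its regret is $RGT$, and $C_T=\eta G(T-1)$. For $\eta=1/\sqrt T$, the bound~\eqref{eq:explicit} equals $RGT+\mathcal{O}(\sqrt T)$.
\end{remark}

\section{Comparison of the Proofs}\label{sec:compare}

\head{Compared Proofs} We compare our argument with those of~\cite{zst,bernstein,zhangmo}, taking the measurement error in~\cite{bernstein} to be zero. All four contain the static proof: the projection inequality, one expansion of the gradient step, convexity, and a telescoping sum. Table~\ref{tab:compare} lists what each adds to it. Any of them needs the routine checks of Lemma~\ref{lem:const} to apply to the control problem.

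\begin{table}[t]
\centering
\caption{Steps needed beyond the static proof.}
\label{tab:compare}
\begin{tabular}{@{}p{0.22\columnwidth}p{0.72\columnwidth}@{}}
\toprule
Proof & Additional steps\\
\midrule
Zhou et al.~\cite{zst} & Introduce a hypothetical projection; expand a square and estimate it to remove that point; expand about the origin; sum by parts; bound the path term and three boundary terms.\\[3pt]
Bernstein~\cite{bernstein} & Apply a second projection inequality; expand~\eqref{eq:exchange}; apply Cauchy--Schwarz; bound $\|2a-z_t^\star-z_{t+1}^\star\|$ using a ball that contains all the sets.\\[3pt]
Zhang and Mo~\cite{zhangmo} & Apply a second projection inequality; factor~\eqref{eq:exchange}; apply Cauchy--Schwarz; bound $\|2a-z_t^\star-z_{t+1}^\star\|$ using the common simplex.\\[3pt]
This paper & Apply Cauchy--Schwarz to one linear term.\\
\bottomrule
\end{tabular}
\end{table}

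\head{Results} The proofs in~\cite{bernstein,zhangmo} are already short, and their second projection comes from their algorithms. They can be adapted to Safe-OGD by taking $a=z_t-\eta\nabla_t$ in~\eqref{eq:exchange}. The exchange step then remains, together with a bound on the distances from this possibly infeasible point to both comparators. These are the steps that our proof removes.

The saving is more than a rearrangement of the same estimates. If $\calZ_t=\{z_t^\star\}$ and the gradients vanish, then $a=z_t^\star$, and~\eqref{eq:exchange} equals $\|z_t^\star-z_{t+1}^\star\|^2$. The linear term that replaces it in our proof is zero.

\section{Conclusion}\label{sec:conclusion}

\head{Summary} We proved the regret theorem of~\cite{zst}, for control inputs and for linear policies, by carrying one extra linear term through the static proof for online gradient descent. The argument uses no auxiliary iterate, no exchange step, and no summation by parts.

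\head{Future work} Definition~\ref{def:regret} restarts the comparator from the controller's state at every step. A comparator that follows its own trajectory faces different safe sets, and neither~\cite{zst} nor this paper bounds the regret against it.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

The decision $z_{T+1}$ does not affect the regret, so we may take $\calZ_{T+1}=\calZ_T$ and $z_{T+1}^\star=z_T^\star$. Put
\[
e_t\triangleq z_t-z_t^\star,\qquad \delta_t\triangleq z_t^\star-z_{t+1}^\star,
\]
and $r_t\triangleq\ell_t(z_t)-\ell_t(z_t^\star)$. By Lemma~\ref{lem:const}, $\|e_t\|\le R$, $\|\nabla_t\|\le G$, and $r_t\le\ip{\nabla_t}{e_t}$.

Apply Lemma~\ref{lem:proj} to the projection~\eqref{eq:update} with $v=z_{t+1}^\star$. Here $p-v=e_{t+1}$ and $y-v=e_t-\eta\nabla_t+\delta_t$, so
\begin{align*}
&\|e_{t+1}\|^2\le\ip{e_{t+1}}{e_t-\eta\nabla_t}+\ip{e_{t+1}}{\delta_t}\\
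&\quad\le\tfrac12\|e_{t+1}\|^2+\tfrac12\|e_t-\eta\nabla_t\|^2+R\|\delta_t\|\\
&\quad\le\tfrac12\|e_{t+1}\|^2+\tfrac12\|e_t\|^2-\eta r_t+\tfrac12\eta^2G^2+R\|\delta_t\|.
\end{align*}
The second line uses $\ip{a}{b}\le\frac12\|a\|^2+\frac12\|b\|^2$ and Cauchy--Schwarz, and the third expands the square. Summing over $t=1,\dots,T$, the squared norms telescope and leave
\[
\eta\,\Reg\le\tfrac12R^2+R\,C_T+\tfrac12\eta^2G^2T.
\]
This is~\eqref{eq:explicit}. The remaining assertions follow from $\eta=\Theta(1/\sqrt T)$ and $S_T\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}

The segment from $p$ to $v$ lies in $\calZ$, so $\|p+s(v-p)-y\|^2$ is minimized over $s\in[0,1]$ at $s=0$. Its derivative there is nonnegative, which gives $\ip{p-v}{y-p}\ge0$. Add $\|p-v\|^2$ to both sides. \qed

\subsection{Proof of Lemma~\ref{lem:const}}

The set $\calU_t$ is a polyhedron inside $\calC$, so $R=D$ serves for control inputs. The set $\calK_t$ is the intersection of the polyhedron $\{K\mid M_tK\in\calU_t\}$ with closed norm balls. Its elements have Frobenius norm at most $\kappa\sqrt{Hd_u}$, so $R=2\kappa\sqrt{Hd_u}$ serves for policies. The loss $\ell_t$ is convex because it is $c_t$ composed with an affine map.

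Every entry of $L_{x,t+1}w_t$ is at most $\|L_{x,t+1}\|W$. Since $u_t\in\calU_t$, equations~\eqref{eq:sys} and~\eqref{eq:U} give
\[
h_{t+1}(x_{t+1})\ge(1-\alpha)h_t(x_t).
\]
By induction from $h_1(x_1)\ge0$, we have $x_t\in\calS_t$. Thus $\|x_t\|\le D$ and $\|u_t\|\le D$ for $t\le T$.

By continuity, some $B$ bounds $\|f\|$ and $\|g\|$ on the ball $\|x\|\le D$. Then $\|x_{t+1}\|\le B+BD+W$, so Assumption~\ref{as:loss} gives one constant $G_c$ bounding both partial gradients of $c_t$ at $(x_{t+1},u_t)$. In all three variants, $M_t$ has operator norm at most $\mu\triangleq\max\{1,D,W\sqrt H\}$. By the chain rule,
\begin{align*}
\|\nabla_t\|&=\bigl\|M_t^\top\bigl(g(x_t)^\top\nabla_xc_t+\nabla_uc_t\bigr)\bigr\|\\
&\le\mu(B+1)G_c\triangleq G.
\end{align*}
For any other policy in which parameters from a fixed compact convex set multiply a fixed number of observed states or noises, only the values of $R$ and $\mu$ change. \qed

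\begin{thebibliography}{11}

\bibitem{zst}
H.~Zhou, Y.~Song, and V.~Tzoumas, ``Safe non-stochastic control of control-affine systems: An online convex optimization approach,'' \emph{IEEE Robotics and Automation Letters}, 2023, arXiv:2309.16817.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{International Conference on Machine Learning}, 2003, pp.~928--936.

\bibitem{zt}
H.~Zhou and V.~Tzoumas, ``Safe non-stochastic control of linear dynamical systems,'' in \emph{IEEE Conference on Decision and Control}, 2023, arXiv:2308.12395.

\bibitem{bernstein}
A.~Bernstein, ``Bi-level online control without regret,'' arXiv:1702.05548, 2017.

\bibitem{zhangmo}
W.~Zhang and W.~Mo, ``Real-time hard peak age-of-information safety with no-regret learning,'' arXiv:2607.27626, 2026.

\bibitem{hw}
M.~Herbster and M.~K. Warmuth, ``Tracking the best linear predictor,'' \emph{Journal of Machine Learning Research}, vol.~1, pp.~281--309, 2001.

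\bibitem{hall}
E.~C. Hall and R.~M. Willett, ``Online convex optimization in dynamic environments,'' \emph{IEEE Journal of Selected Topics in Signal Processing}, vol.~9, no.~4, pp.~647--662, 2015.

\bibitem{bc}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{bt}
A.~Beck and M.~Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Operations Research Letters}, vol.~31, no.~3, pp.~167--175, 2003.

\bibitem{agrawal}
A.~Agrawal and K.~Sreenath, ``Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation,'' in \emph{Robotics: Science and Systems}, 2017.

\bibitem{zlz}
L.~Zhang, S.~Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{Advances in Neural Information Processing Systems}, vol.~31, 2018.

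\end{thebibliography}

\end{document}
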